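\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\RTDf}{\mathrm{RTD}_{\mathrm{fin}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Preference-based Teaching of Infinite Classes\\ of Finite VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preference-based Teaching of Infinite Classes}
\institute{}
\maketitle

\begin{abstract}
The preference-based teaching dimension (PBTD) was designed for infinite concept classes, but the known bounds on it in terms of the VC-dimension $d$ concern finite classes. We prove that $\PBTD\le 45d^2$ for every countable class, for every class without an infinite Littlestone tree, and for every class of closed semi-algebraic subsets of $\R^n$. In the last case no bound is imposed on the complexity of the sets, and the result extends to o-minimal structures, hence to neural networks with the usual continuous activation functions. The order $d^2$ is optimal. All cases follow from one theorem, which shortens hierarchical teaching protocols of unbounded length. We also show that the PBTD exceeds its supremum over finite subclasses by at most $2$ for countable classes, and by at most $2p$ for definable $p$-parameter families of closed sets. Some hypothesis is necessary: classes of compact subsets of $\R$ with VC-dimension at most $2$ attain every finite value of the PBTD.
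\end{abstract}

\section{Introduction}\label{sec:intro}

In the classical model of teaching~\cite{SM,GK}, a teacher conveys a concept $L$ from a known class $\cL$ by labeled examples that rule out all other members of $\cL$. For infinite classes this is usually impossible with finitely many examples. Gao, Ries, Simon and Zilles~\cite{GRSZ} therefore proposed the following protocol:
\begin{itemize}
\item A preference order on $\cL$ is fixed in advance.
\item The teacher presents examples labeled according to $L$.
\item The student returns the most preferred concept that fits the examples.
\end{itemize}
The protocol is collusion-free in the sense of Goldman and Mathias~\cite{GM}. The number of examples that it needs, for the best order and the worst target, is the \emph{preference-based teaching dimension} $\PBTD(\cL)$. On finite classes it equals the recursive teaching dimension (RTD) of~\cite{ZLHZ}. Gao et al.\ showed that it stays small on a number of infinite classes, among them halfspaces, linear sets and classes arising from closure operators, on which the RTD can be infinite. They suggested that the PBTD should be related to the structural properties that govern other models of learning.

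The foremost such property is the VC-dimension $d$. For finite classes, its relation to teaching was posed as an open problem in~\cite{SZ} and is now understood. After the work of Moran et al.~\cite{MSWY} and Chen, Cheng and Tang~\cite{CCT}, Hu, Wu, Li and Wang~\cite{HWLW} proved that $\RTD=O(d^2)$. Matching lower bounds were found recently~\cite{QLB,BCIM,HS}.

The upper bound does not apply to infinite classes. Its proof starts from a short sample whose set of consistent concepts is non-empty and as small as possible, and an infinite class need not have such a sample. Bays, Kaplan and Simon~\cite{BKS} carried this style of argument over to infinite classes by passing to limits. They obtain a limit concept each of whose \emph{finite} samples follows from a few examples. That concept need not belong to the class, and the few examples vary with the sample, so no teaching set results.

In this paper, we show that the quadratic bound nevertheless holds for the standard kinds of infinite classes, and that it fails in general. Specifically, we prove the following.

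(i) Suppose that $\cL$ can be taught by a hierarchical protocol that we call a \emph{priority tree}. Each concept may take any finite number of examples. Then $\PBTD(\cL)\le45d^2$ (Section~\ref{sec:trees}).

(ii) The bound $45d^2$ holds for all countable classes and, more generally, for all countable unions of classes without infinite Littlestone trees. Over a countable universe, a class of finite VC-dimension has finite PBTD if and only if it is countable (Section~\ref{sec:countable}).

(iii) The bound $45d^2$ holds for every class of closed subsets of $\R^n$ that are definable in a fixed o-minimal structure with a countable language. This covers arbitrary collections of closed semi-algebraic sets, and of decision regions of neural networks with the usual continuous activations (Section~\ref{sec:closed}).

(iv) Passing from the finite subclasses to the whole class costs at most $2$ examples for a countable class, and at most $2p$ examples for a definable family of closed sets with $p$ real parameters (Sections~\ref{sec:countable} and~\ref{sec:closed}).

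(v) Neither closedness nor definability can be dropped from (iii). Even when the PBTD is finite, no function of the VC-dimension bounds it in general (Section~\ref{sec:lower}).

The order $d^2$ in (i)--(iii) is optimal, because each of these results includes all finite classes. The counting argument at the end of Lemma~\ref{lem:step} is that of Hu et al. What is new is the way in which we reach the classes to which it applies: we follow a long teaching protocol, keep a short summary of the examples seen so far, and interrupt the protocol as soon as no short summary exists.

\section{Basic Definitions and Facts}\label{sec:defs}

A \emph{concept class} is a family $\cL$ of subsets of a universe $\cX$. A \emph{labeled example} is a pair in $\cX\times\{-,+\}$, and a \emph{sample} is a finite set of labeled examples. A concept $L$ is \emph{consistent} with $(x,+)$ if $x\in L$, with $(x,-)$ if $x\notin L$, and with a sample if it is consistent with all its members.

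Let $\Pi_\cL(m)$ be the largest number of distinct traces $L\cap Z$, $L\in\cL$, on a set $Z$ of at most $m$ points. The \emph{VC-dimension} of $\cL$ is the supremum of all $m$ with $\Pi_\cL(m)=2^m$. If it equals $d\ge1$, then Sauer's lemma~\cite{Sauer} gives
\begin{equation}\label{eq:sauer}
\Pi_\cL(m)\le (em/d)^d\qquad\text{for all } m\ge d\enspace.
\end{equation}

\begin{definition}[\cite{GRSZ}]
Let $\prec$ be a strict partial order on $\cL$, where $L'\prec L$ means that $L$ is preferred. A sample $T$ is a \emph{teaching set} for $L\in\cL$ if $L$ is consistent with $T$ and every other $L'\in\cL$ that is consistent with $T$ satisfies $L'\prec L$. The number $\PBTD(\cL)$ is the least $k$ such that, for some order $\prec$, every concept has a teaching set of size at most $k$. It is $\infty$ if there is no such $k$.
\end{definition}

We use the following facts from~\cite{GRSZ}. The PBTD does not increase when we pass to a subclass, it is unchanged when all concepts are complemented, and it equals the RTD on finite classes. Hence
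\[
\RTDf(\cL):=\sup\{\RTD(\cF):\ \cF\subseteq\cL\text{ finite}\}\ \le\ \PBTD(\cL)\enspace.
\]
Two distinct concepts cannot each be consistent with a teaching set of the other; we refer to this situation as a \emph{clash}. In particular, our upper bounds also apply to the no-clash teaching dimension of~\cite{KSZ}. Points that belong to no concept affect neither the PBTD nor the VC-dimension. We use the axiom of choice freely.

All our preference orders are assembled with the following observation. The \emph{fibers} of a map are the non-empty preimages of single values.

\begin{lemma}\label{lem:compose}
Let $\kappa$ map $\cL$ to a linearly ordered set. Suppose that every $L\in\cL$ is consistent with a sample $T(L)$ of size at most $k$ such that $\kappa(L')\le\kappa(L)$ for all $L'\in\cL$ that are consistent with $T(L)$. If every fiber of $\kappa$ has PBTD at most $r$, then $\PBTD(\cL)\le k+r$.
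\end{lemma}

\begin{proof}
Prefer larger values of $\kappa$, and use an optimal order inside each fiber. The union of $T(L)$ and a teaching set for $L$ in its fiber is a teaching set for $L$ in $\cL$. \qed
\end{proof}

\section{A General Technique for Shortening Teaching Sets}\label{sec:trees}

We call a finite sequence of labeled examples a \emph{node}, and we write $ue$ for the node $u$ followed by the example $e$.

\begin{definition}\label{def:tree}
Suppose that a linearly ordered set $E_u$ of labeled examples is given for every node $u$. Each concept $L\in\cL$ starts at the empty node and proceeds as follows. If $L$ has reached $u$ and is consistent with no member of $E_u$, then $L$ \emph{stops} at $u$. Otherwise it moves to $ue$, where $e$ is the least member of $E_u$ with which it is consistent. The family $(E_u)$ is a \emph{priority tree} for $\cL$ if
\begin{enumerate}
\item these least members always exist,
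\item every $L\in\cL$ stops after finitely many moves, at a node denoted by $w(L)$, and
\item distinct concepts stop at distinct nodes.
\end{enumerate}
\end{definition}

The sets $E_u$ need not be well-ordered, and the lengths of the nodes $w(L)$ need not be bounded. A priority tree for $\cL$ is also one for every subclass of $\cL$.

\begin{example}
For the half-lines $[a,\infty)$, give the empty node all positive examples in the natural order of $\R$, and let $E_u=\emptyset$ for all other nodes. Then $[a,\infty)$ stops after the single example $(a,+)$.
\end{example}

The examples in $w(L)$ form a teaching set for $L$ under a lexicographic preference. The next lemma replaces an initial part of them by a short sample. In return for interrupting the protocol, it leaves the student with a class that has noticeably fewer traces.

\begin{lemma}\label{lem:step}
Let $\cL$ have a priority tree, let $m\ge1$, and put $k=\lceil5m/2\rceil$. There are a map $\kappa$ and samples $T(L)$ of size at most $k$ as in Lemma~\ref{lem:compose} such that every fiber $\cF$ of $\kappa$ consists of a single concept or satisfies
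\begin{equation}\label{eq:drop}
\Pi_\cF(m)\le\tfrac58\,\Pi_\cL(m+1)\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Say that a sample $Y$ \emph{implies} an example $e$ if every concept in $\cL$ that is consistent with $Y$ is consistent with $e$. It implies a node, or a sample, if it implies all its examples. A node $v$ is \emph{cheap for $L$} if it is implied by a sample that has fewer than $k$ elements and with which $L$ is consistent. We call such a sample a \emph{summary} of $v$ for $L$. The empty node is cheap for every concept, and prefixes of cheap nodes are cheap.

\smallskip\noindent
\emph{Definition of $\kappa$ and $T$.}
Fix a well-order on the samples. Add a new letter $\top$ above all members of every $E_u$, and let $\bar w(L)$ be $w(L)$ followed by $\top$. For $L\in\cL$, let
\begin{itemize}
\item $v(L)$ be the longest prefix of $w(L)$ that is cheap for $L$,
\item $Y(L)$ be the first summary of $v(L)$ for $L$,
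\item $e(L)$ be the letter that follows $v(L)$ in $\bar w(L)$, and $u(L)=v(L)e(L)$.
\end{itemize}
Put $T(L)=Y(L)$ if $e(L)=\top$, and $T(L)=Y(L)\cup\{e(L)\}$ otherwise. Then $|T(L)|\le k$, and $L$ is consistent with $T(L)$.

We compare the words $u(L)$ in the Kleene--Brouwer order. That is, $u'<u$ if $u$ is a proper prefix of $u'$, or if $u'$ has the smaller letter at the first position where the two words differ. Letters that follow a common prefix $z$ are compared in $E_z\cup\{\top\}$. This is a linear order. Let $\kappa(L)=(u(L),Y(L))$, ordered lexicographically.

\smallskip\noindent
\emph{Consistent concepts have no larger value of $\kappa$.}
Let $L'\in\cL$ be consistent with $T(L)$. Then $L'$ is consistent with every example in $u(L)$. Moreover, every prefix of $v(L)$ is cheap for $L'$, with summary $Y(L)$. The word $\bar w(L')$ is not a proper prefix of $u(L)$, because $\top$ does not occur in $v(L)$. Two cases remain.

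Suppose first that $u(L)$ and $\bar w(L')$ have a common prefix $z$ that is followed by different letters, $e$ in $u(L)$ and $e'$ in $\bar w(L')$. Either $e=\top$, or $e$ is a member of $E_z$ with which $L'$ is consistent. In both cases $e'<e$ by Definition~\ref{def:tree}. Since $z$ is a prefix of $v(L)$, it is cheap for $L'$. So $ze'$ is a prefix of $u(L')$, and $u(L')<u(L)$.

Suppose next that $u(L)$ is a prefix of $\bar w(L')$. Since $v(L)$ is cheap for $L'$, the word $u(L)$ is a prefix of $u(L')$. If it is a proper prefix, then $u(L')<u(L)$. If not, then $v(L')=v(L)$ and $Y(L)$ is a summary of this node for $L'$, so that $Y(L')\le Y(L)$. Thus $\kappa(L')\le\kappa(L)$ in every case.

\smallskip\noindent
\emph{The fibers.}
All members of a fiber $\cF$ have the same word $u$ and the same sample $T$. If $u$ ends in $\top$, they all stop at the same node, so $|\cF|=1$. Otherwise $u$ is a node that is cheap for no member of $\cF$. Since $T$ implies $u$, it follows that $|T|=k$.

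Let $Z$ be a set of at most $m$ points on which $\cF$ has $N$ traces. View each trace as the sample $S$ obtained by labeling $Z$ according to some $L\in\cF$. Let $I\subseteq T$ consist of the examples that $S$ implies. The sample $(T\setminus I)\cup S$ implies $T$, hence $u$, and $L$ is consistent with it. It therefore has at least $k$ elements, which gives $|I|\le|S|\le m$.

So each of the $N$ traces fails to imply at least $k-m\ge3k/5$ of the $k$ examples in $T$. By averaging, there is an example $(x,b)\in T$ that at least $3N/5$ of the traces fail to imply. Now count the traces of $\cL$ on $Z\cup\{x\}$. At least $N$ of them give $x$ the label $b$, namely those of $\cF$. At least $3N/5$ of them give $x$ the other label. Hence $\Pi_\cL(m+1)\ge8N/5$, which is~(\ref{eq:drop}). \qed
\end{proof}

\begin{theorem}\label{th:tree}
If $\cL$ has a priority tree and VC-dimension $d$, then $\PBTD(\cL)\le45d^2$.
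\end{theorem}

\begin{proof}
We show by induction on $m\ge1$ that every class $\cK$ with a priority tree and with $\Pi_\cK(m)\le(8/5)^m$ satisfies
\[
\PBTD(\cK)\le\sum_{j=1}^{m-1}\lceil5j/2\rceil\enspace.
\]
For $m=1$, no point distinguishes two concepts of $\cK$, so $|\cK|\le1$ and no example is needed. If $\Pi_\cK(m+1)\le(8/5)^{m+1}$, then every fiber $\cF$ in Lemma~\ref{lem:step} satisfies $\Pi_\cF(m)\le(8/5)^m$ and inherits the priority tree. Lemma~\ref{lem:compose} completes the inductive step.

The case $d=0$ of the theorem is trivial. For $d\ge1$, inequality~(\ref{eq:sauer}) and $6e<16.4<(8/5)^6$ allow us to take $m=6d$. We obtain
\[
\PBTD(\cL)\le\sum_{j=1}^{6d-1}\frac{5j+1}{2}=45d^2-\frac{9d+1}{2}\enspace,
\]
as required. \qed
\end{proof}

The construction of a priority tree is a purely qualitative task. It needs no uniform bound and makes no use of the VC-dimension. The next two sections exploit this freedom.

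\section{Preference-based Teaching of Countable and Online-Learnable Classes}\label{sec:countable}

An \emph{infinite Littlestone tree} for a class $\cK$ is an infinite complete binary tree with a point of $\cX$ at each vertex such that, reading left turns as ``$-$'' and right turns as ``$+$'', every finite path from the root is consistent with some member of $\cK$. Bousquet et al.~\cite{BHMHY} showed that the absence of such a tree characterizes online learnability with finitely many mistakes. We use an ordinal version of the Littlestone dimension, as they do.

Let $\cK[e]$ consist of the members of $\cK$ that are consistent with the example $e$. Declare $\rk(\cK)\ge0$ if $\cK\ne\emptyset$, and $\rk(\cK)\ge\alpha+1$ if there is a point $x$ for which both $\cK[(x,-)]$ and $\cK[(x,+)]$ have rank at least $\alpha$. At a limit ordinal, require all smaller lower bounds. Put $\rk(\emptyset)=-1$. The rank is monotone under inclusion.

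Suppose that $\rk(\cK)\ge\alpha$ for all ordinals $\alpha$. Since $\cX$ is a set, some point splits $\cK$ into two classes with the same property, and repeating this yields an infinite Littlestone tree. So a non-empty class $\cK$ without such a tree has an ordinal rank. For every point $x$, at least one of $\cK[(x,-)]$ and $\cK[(x,+)]$ then has smaller rank than $\cK$.

\begin{theorem}\label{th:littlestone}
Let $\cL=\bigcup_{j\ge1}\cK_j$, where no $\cK_j$ has an infinite Littlestone tree. If $\cL$ has VC-dimension $d$, then $\PBTD(\cL)\le45d^2$. In particular, this holds for every countable class.
\end{theorem}

\begin{proof}
We construct a priority tree by recursion on the length of the nodes. Let $\cL_u$ be the class of concepts that reach $u$; we may assume that it is non-empty. Let $j$ be the least index for which $\cK=\cL_u\cap\cK_j$ is non-empty. Take for $E_u$ the set of all examples $e$ with $\rk(\cK[e])<\rk(\cK)$, and well-order it.

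Least members exist by the choice of the order. Every point occurs in $E_u$ with at least one label, so at most one concept stops at $u$. Finally, follow a concept $L\in\cK_J$ through the tree. The index $j$ never decreases and never exceeds $J$. While $j$ is constant, the rank of $\cL_u\cap\cK_j$ drops with every move, because $\cL_{ue}\subseteq\cL_u[e]$. So $L$ stops, and Theorem~\ref{th:tree} applies. \qed
\end{proof}

A countable universe has only countably many samples, and distinct concepts need distinct teaching sets. This gives a complete answer for classes of formal languages, of sets of integers, and the like.

\begin{corollary}\label{cor:dichotomy}
Let $\cL$ have finite VC-dimension $d$ and a countable universe. Then $\PBTD(\cL)\le45d^2$ if $\cL$ is countable, and $\PBTD(\cL)=\infty$ otherwise.
\end{corollary}

For countable classes, a direct argument determines the PBTD up to an additive constant.

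\begin{theorem}\label{th:countable}
If $\cL$ is countable, then $\RTDf(\cL)\le\PBTD(\cL)\le\RTDf(\cL)+2$.
\end{theorem}

\begin{proof}
Enumerate $\cL$ as $L_1,L_2,\ldots$, and let $\cB_n$ be the finite Boolean algebra of sets generated by $L_1,\ldots,L_n$, with $\cB_0=\{\emptyset,\cX\}$. Let $n(L)$ be the least $n$ with $L\in\cB_n$. If $n(L)=0$, put $T(L)=\emptyset$. Otherwise some atom of $\cB_{n(L)-1}$ contains points $x\in L$ and $y\notin L$, and we put $T(L)=\{(x,+),(y,-)\}$. No member of $\cB_{n(L)-1}$ is consistent with this sample. Lemma~\ref{lem:compose} therefore applies to $\kappa(L)=-n(L)$, whose fibers are finite. \qed
\end{proof}

\section{Preference-based Teaching of Closed Definable Sets}\label{sec:closed}

In this section $\cX=\R^n$. We fix an \emph{o-minimal} expansion of the ordered field of real numbers. This means that every subset of $\R$ that is definable, by a first-order formula with real parameters, is a finite union of points and intervals. In the field itself, the definable sets are the semi-algebraic sets. The field with the exponential function is o-minimal by Wilkie's theorem~\cite{Wilkie}. Both structures have a countable language. Our main result is the following.

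\begin{theorem}\label{th:closed}
Fix an o-minimal expansion of the real field with a countable language. If $\cL$ is any class of closed definable subsets of $\R^n$ with VC-dimension $d$, then $\PBTD(\cL)\le45d^2$.
\end{theorem}

Different concepts may be defined by different formulas, and $\cL$ itself need not be definable in any sense. The proof consists of two lemmas. The first one uses only closedness. Call a class of non-empty closed sets \emph{finitely determined} if there is a finite non-empty set $Q\subseteq\Q^n$ such that the map $L\mapsto(\dist(q,L))_{q\in Q}$ is injective on the class.

\begin{lemma}\label{lem:distances}
Let $\cL$ be a class of closed subsets of $\R^n$ such that $\cL\setminus\{\emptyset\}$ is a countable union of finitely determined classes. Then $\cL$ has a priority tree.
\end{lemma}

\begin{proof}
Let $\cK_1,\cK_2,\ldots$ be these classes and $Q_1,Q_2,\ldots$ the corresponding finite sets. Divide the levels of the tree into consecutive blocks. Block $j$ has one level for each $q\in Q_j$, followed by a closing level.

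If $u$ lies on the level of $q$, let $E_u$ consist of all positive examples $(x,+)$, ordered lexicographically by $(\|x-q\|,x_1,\ldots,x_n)$. By compactness, every non-empty closed set $L$ has a least point in this order. That point determines $\dist(q,L)$. Only the empty concept stops on such a level, and it does so at the root.

If $u$ lies on the closing level of block $j$, then all concepts that reach $u$ have the same distances to the points of $Q_j$. So at most one of them belongs to $\cK_j$. Let $L_0$ be this concept if it exists, and an arbitrary set otherwise. Let $E_u$ be the well-ordered set of all examples with which $L_0$ is inconsistent. A concept stops at $u$ exactly if it reaches $u$ and equals $L_0$.

Thus no two concepts stop at the same node, and every member of $\cK_j$ stops in block $j$ or earlier. \qed
\end{proof}

We will need the following standard facts; see~\cite[Chapters 3, 4 and 6]{vdD}.
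\begin{description}
\item[(O1)] A definable set is a finite disjoint union of cells, each definably homeomorphic to some $\R^k$. Its dimension is the largest such $k$ and is invariant under definable bijections. A definable subset of $\R^n$ has dimension $n$ if and only if it has an interior point. A definable function of one variable is continuous outside a finite set.
\item[(O2)] Let $E\subseteq\R^m\times\R^n$ be definable. The set $S_j$ of points of $\R^m$ over which $E$ has a fiber of dimension $j$ is definable. If it is non-empty, the part of $E$ over $S_j$ has dimension $\dim S_j+j$.
\item[(O3)] One can definably choose an element from each non-empty member of a definable family of sets, with equal members receiving equal elements.
\item[(O4)] If $S$ is non-empty and definable, then $\dim(\overline S\setminus S)<\dim S$.
\end{description}

Every non-empty closed set is determined by the infinite list of its distances to rational points. The second lemma says that, for a definable set, finitely many of these distances and one formula suffice.

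\begin{lemma}\label{lem:parameters}
Every non-empty closed definable set $L\subseteq\R^n$ is defined by a formula all of whose parameters lie in $\Delta=\{\dist(q,L):q\in\Q^n\}$.
\end{lemma}

\begin{proof}
Choose a defining formula with as few parameters outside $\Delta$ as possible, and suppose that $t_0$ is such a parameter. Let $B$ consist of $\Delta$ and the other parameters. Let $L_t$ be the set obtained by substituting $t$ for $t_0$.

The number $t_0$ is not definable over $B$, since otherwise we could eliminate it. A subset of $\R$ that is definable over $B$ has finitely many boundary points, and each of them is definable over $B$. Hence:
\begin{itemize}
\item[$(*)$] Every property of real numbers that is definable over $B$ and holds at $t_0$ holds on a neighborhood of $t_0$.
\end{itemize}

Let $I_0$ be the interior of the set of all $t$ for which $L_t$ is non-empty and closed. By $(*)$, it contains $t_0$. For $t\in I_0$ put $f(x,t)=\dist(x,L_t)$, and let
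\[
E_t=\{x\in\R^n:\ f(x,\cdot)\text{ is not constant on any neighborhood of }t\}\enspace.
\]
For $q\in\Q^n$, the property ``$f(q,t)=\dist(q,L)$'' is definable over $B$, because its right-hand side belongs to $\Delta$. So $(*)$ shows that $q\notin E_{t_0}$. Thus $E_{t_0}$ has empty interior. By $(*)$ again, there is an open interval $I\subseteq I_0$ around $t_0$ such that $E_t$ has empty interior for all $t\in I$.

We claim that $f(x,\cdot)$ is constant on $I$ for every $x$. Note that
\begin{equation}\label{eq:lipschitz}
|f(x,s)-f(x',s)|\le\|x-x'\|\qquad\text{for all }s\in I\enspace.
\end{equation}
Given $x$ and $t\in I$, there are points $x'\notin E_t$ arbitrarily close to $x$. For each of them, (\ref{eq:lipschitz}) gives $|f(x,s)-f(x,t)|\le2\|x-x'\|$ for all $s$ near $t$. So $f(x,\cdot)$ is continuous on $I$.

By (O1) and (O2), the set $\{(x,t):t\in I,\ x\in E_t\}$ has dimension at most $n$. The points $x$ that lie in $E_t$ for infinitely many $t\in I$ therefore form a set of dimension less than $n$, whose complement is dense. For $x$ in this complement, $f(x,\cdot)$ is continuous on $I$ and locally constant outside a finite set, hence constant. By~(\ref{eq:lipschitz}), the claim follows for all $x$.

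A closed set is the zero set of its distance function, so $L_t=L$ for all $t\in I$. We may thus replace $t_0$ by a rational number, which is definable without parameters. This contradicts the choice of the formula. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:closed}]
For a parameter-free formula $\varphi(x,y_1,\ldots,y_r)$ with $r\ge1$ and points $q_1,\ldots,q_r\in\Q^n$, consider the non-empty concepts $L\in\cL$ that satisfy
\[
L=\{x:\ \varphi(x,\dist(q_1,L),\ldots,\dist(q_r,L))\}\enspace.
\]
They form a finitely determined class. There are countably many such classes, and by Lemma~\ref{lem:parameters} they cover $\cL\setminus\{\emptyset\}$. Now apply Lemma~\ref{lem:distances} and Theorem~\ref{th:tree}. \qed
\end{proof}

\begin{remark}
By complementation, Theorem~\ref{th:closed} also holds for classes of open sets. It holds as well for relatively closed definable subsets of a definable universe $\cX\subseteq\R^n$: by (O1), map the cells of $\cX$ homeomorphically onto disjoint affine subspaces of $\R^{n+1}$. The order $d^2$ cannot be improved, since the finite classes of~\cite{QLB,BCIM,HS} may be viewed as classes of finite subsets of $\R$.
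\end{remark}

Consider feedforward networks built from sums, products, real weights, ReLU, sigmoid, tanh, softplus, max-pooling and softmax. Each of them computes a continuous function $g$ that is definable in the real exponential field. Its \emph{decision region} $\{x:g(x)\ge0\}$ is therefore closed and definable. A fixed architecture yields a class of finite VC-dimension~\cite{Laskowski}. For a ReLU architecture with $W$ weights and $D$ layers, the VC-dimension is $O(WD\log W)$~\cite{BHLM}.

\begin{corollary}\label{cor:nets}
Every class of decision regions of such networks on $\R^n$, of arbitrary sizes, has PBTD at most $45d^2$, where $d$ is its VC-dimension. In particular, every fixed architecture has finite PBTD, and a ReLU architecture with $W$ weights and $D$ layers has PBTD $O(W^2D^2\log^2W)$.
\end{corollary}

For a single definable family, there is also an analogue of Theorem~\ref{th:countable}. It shows that each real parameter costs at most two examples beyond what the finite subclasses require. The language need not be countable here.

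\begin{theorem}\label{th:parameters}
Let $\cL$ be contained in a definable family $\{L_a:a\in A\}$ of closed subsets of $\R^n$, where $\dim A\le p$. Then $\RTDf(\cL)\le\PBTD(\cL)\le\RTDf(\cL)+2p$.
\end{theorem}

\begin{proof}
We use induction on $p$. For $p=0$ the class is finite. Let $p\ge1$. By (O3), we may assume that $a\mapsto L_a$ is injective.

A \emph{path} is a continuous definable map $\gamma:[0,1]\to\R^n$. It \emph{catches $a$ at time $\tau$} if $\tau<1$ and $\tau$ is the largest number with $\gamma(\tau)\in L_a$. It is \emph{good} if, for every $\tau$, the parameters caught at time $\tau$ form a set of dimension less than $p$. We claim that the parameters caught by no good path lie in a definable set of dimension less than $p$.

Assume the claim, and well-order the good paths. If $\gamma$ is the first good path that catches $a$, and it does so at time $\tau$, put
\[
\kappa(L_a)=(\gamma,-\tau)\qquad\text{and}\qquad T(L_a)=\{(\gamma(\tau),+),(\gamma(1),-)\}\enspace.
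\]
Order these values lexicographically. The remaining concepts receive one common value above all others, and the empty sample. If $L_b$ is consistent with the displayed sample, then $\gamma$ catches $b$ at a time no earlier than $\tau$, because $L_b$ is closed. Hence $\kappa(L_b)\le\kappa(L_a)$. Every fiber of $\kappa$ lies in a definable family of dimension less than $p$, so Lemma~\ref{lem:compose} completes the induction.

It suffices to prove the claim inside one $p$-dimensional cell of $A$. We identify this cell with $\R^{p-1}\times\R$ and write its points as $(y,s)$. Let $D_y$ be the set of all $t$ that are boundary points of $\{s:x\in L_{y,s}\}$ for some $x$. By injectivity, $D_y$ meets every non-degenerate closed interval, so its complement is finite. For $t\in D_y$, choose such a point $x=x_y(t)$, definably in $(y,t)$.

Fix $y$. Let $P$ be the set of pairs $(a,t)\in A\times\R$ such that $t$ is a boundary point of $\{t'\in D_y:x_y(t')\in L_a\}$. Its fibers over $A$ are finite, so $\dim P\le p$. Consequently only finitely many values of $t$ have a $p$-dimensional fiber in $P$. Call these values \emph{exceptional}. Also let
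\[
G=\{(s,t):\ t\in D_y,\ x_y(t)\in L_{y,s}\}\enspace.
\]
By (O4), the boundary of $G$ has dimension at most $1$, and its part off the diagonal has only finitely many limit points on the diagonal. All but finitely many $s$ therefore have the following two properties:
\begin{itemize}
\item On a neighborhood of $s$, the map $x_y$ is defined and continuous, and no value is exceptional.
\item The diagonal cuts a small open disk around $(s,s)$ into two open half-disks, each of which is contained in $G$ or disjoint from $G$.
\end{itemize}

For such an $s$, the choice of $x_y(s)$ shows that the point $(s,s)$ and the two half-disks are neither all inside $G$ nor all outside $G$. The set $\{t:x_y(t)\in L_{y,s}\}$ is closed near $s$. It follows that this set contains $s$ and misses all points near $s$ on at least one side. For $s'$ on that side and close to $s$, the path $\gamma(\tau)=x_y(s+\tau(s'-s))$ catches $(y,s)$ at time $0$. If it catches $a$ at time $\tau$, then $(a,s+\tau(s'-s))\in P$. No exceptional value is involved, so $\gamma$ is good.

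Paths of this form constitute a definable family, in which being good is a definable condition by (O2). The points $(y,s)$ caught by no good path of this family thus form a definable set with finite fibers over $y$. Its dimension is at most $p-1$, which proves the claim. \qed
\end{proof}

\section{Classes with Small VC-Dimension and Large PBTD}\label{sec:lower}

We first show that closedness cannot be omitted from Theorem~\ref{th:closed}. The example is the double arrow space of general topology, viewed as a concept class.

\begin{lemma}\label{lem:arrow}
The class of all half-lines $(-\infty,a]$ and $(-\infty,a)$ with $a\in\R$ has VC-dimension $1$ and infinite PBTD.
\end{lemma}

\begin{proof}
The class is a chain, so its VC-dimension is $1$. Suppose that all concepts have finite teaching sets. For each $a$, choose an open interval with rational endpoints that contains $a$ but no other point used in teaching $(-\infty,a]$ or $(-\infty,a)$. Some two numbers $a<b$ receive the same interval. The concepts $(-\infty,a]$ and $(-\infty,b)$ differ only on $(a,b)$, and neither teaching set uses a point of $(a,b)$. This is a clash. \qed
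\end{proof}

Definability cannot be omitted either. An enumeration of $\Q$ turns the Dedekind cuts into an uncountable chain of subsets of $\N$. These sets are closed in $\R$, and their PBTD is infinite by Corollary~\ref{cor:dichotomy}. One might still hope that the PBTD is always either infinite or $O(d^2)$. The next result rules this out. It also shows that the priority tree in Theorem~\ref{th:tree} cannot be replaced by an arbitrary preference order with finite teaching sets.

\begin{theorem}\label{th:cantor}
For every $r\ge1$, there is a class of compact subsets of $\R$ with VC-dimension at most $2$ and PBTD exactly $r$.
\end{theorem}

\begin{proof}
Let $C$ be the Cantor space of binary sequences $(a_0,a_1,\ldots)$, ordered lexicographically. Let $\ell(a,b)$ be the first index at which $a$ and $b$ differ, with $\ell(a,a)=\infty$. The universe $\cX=C\times\{0,\ldots,r-1\}$ is homeomorphic to a compact subset of $\R$. For $b\in C$, the set
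\[
O_b=\{(a,i)\in\cX:\ a<b\text{ and }\ell(a,b)\equiv i \pmod r\}
\]
is open in $\cX$. The complements of these sets will be the required class, so it suffices to analyze the sets $O_b$ themselves.

\smallskip\noindent
\emph{The VC-dimension is at most $2$.}
Take three points $(a_j,i_j)$ with $a_1,a_2\le a_3$, and consider those $b$ for which $(a_3,i_3)\in O_b$. Then $a_3<b$, and $\lambda=\ell(a_3,b)$ is congruent to $i_3$. For $j=1,2$, we have $a_j<b$ and $\ell(a_j,b)=\min\{\ell(a_j,a_3),\lambda\}$. So whether $(a_j,i_j)\in O_b$ depends only on whether $\lambda\le\ell(a_j,a_3)$. The two comparisons have at most three joint outcomes, and the three points are not shattered.

\smallskip\noindent
\emph{The PBTD is at most $r$.}
The set $O_b$ contains none of the $r$ points $(b,i)$, whereas $O_{b'}$ contains one of them for every $b'>b$. In particular, the sets $O_b$ are distinct. Prefer larger $b$, and teach $O_b$ by these $r$ negative examples.

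\smallskip\noindent
\emph{The PBTD is at least $r$.}
Suppose that every $O_b$ has a teaching set $T_b$ with fewer than $r$ examples. Choose $i(b)$ such that the point $(b,i(b))$ does not occur in $T_b$. Choose an integer $N(b)$ that exceeds $\ell(a,b)$ for all points $(a,j)$ in $T_b$ with $a\ne b$.

Let $b'\ne b$ satisfy $\ell(b,b')\ge N(b)$. Then $O_{b'}$ agrees with $O_b$ on all those points. It also agrees with $O_b$ on the points $(b,j)$ in $T_b$, provided that $b'<b$ or $\ell(b,b')\equiv i(b)\pmod r$. In both cases, $O_{b'}$ is consistent with $T_b$.

By the Baire category theorem, there are $i$, $N$ and a finite binary string $\sigma$ such that $M=\{b:i(b)=i,\ N(b)=N\}$ is dense among the sequences that begin with $\sigma$. Extending $\sigma$, we may assume that its length is at least $N$ and congruent to $i$ modulo $r$. Choose $b,b'\in M$ beginning with $\sigma0$ and $\sigma1$, respectively. Then $O_{b'}$ is consistent with $T_b$, and $O_b$ is consistent with $T_{b'}$. This is a clash. \qed
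\end{proof}

\section{Conclusions}

For countable classes, for online-learnable classes, and for classes of closed sets from tame geometry, finite VC-dimension $d$ guarantees collusion-free teaching with $O(d^2)$ examples. These classes are thus no harder to teach, in the worst case and up to a constant factor, than finite classes of the same VC-dimension. This gives general support to the thesis of~\cite{GRSZ} that preferences are a suitable tool for teaching infinite classes. The examples of Section~\ref{sec:lower} show that the guarantee does not follow from the VC-dimension alone.

Our preference orders rely on well-orderings, and we make no claim about computing them. We also do not have a criterion that decides, for a definable family of sets that are not all closed or all open, whether its PBTD is finite. Finally, our teacher may choose examples anywhere in the universe. The results therefore do not bear on the sample compression conjecture, where the examples must come from a given sample and where a nearly quadratic bound was obtained only recently~\cite{Cai}.

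\end{document}
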